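# Robust Optimal Strategies in Decision Problems with Fading Memory: The Exact Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Almost every finite stationary decision problem has a robust optimal strategy. We determine how far this extends to discounted problems with $k\ge2$ states whose data depend on the whole history. Suppose that events more than $m$ stages old have influence $o(k^{-m})$. Then, after adding almost any payoff that depends on the last $L$ stages, with $L$ determined by the discount factor, the optimal strategy is robust at every history, whatever the finite number of actions. An example shows that $o$ cannot be replaced by $O$. For partially observed problems with $k$ signals, positive probabilities, and added payoffs of the same kind, the threshold is a Birkhoff contraction coefficient of $1/k$.

Keywords: Markov decision problems, optimal strategy, robustness, fading memory, partial observation.

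## 1 Introduction

A decision maker who works with estimated data would like her strategy to stay optimal when the data are slightly wrong. Oren and Solan [9] call such a strategy *robust*, and prove that in a finite stationary problem robustness is equivalent to uniqueness. Since ties are exceptional, almost every such problem has a robust optimal strategy. They also show that the equivalence fails when there are countably many states.

Many problems lie between these two cases. Consider a retailer who does not observe the state of the market, and infers it from her sales. She has finitely many actions and observations, but her expected profit depends on all past sales, with old ones mattering less. One may expect robustness to remain typical if the past is forgotten fast enough, and the question is how fast.

In this note we find the exact rate. Suppose that there are $k\ge2$ states and $|A|$ actions, that the discount factor is constant, and that events more than $m$ stages old change the data by at most a constant times $\varepsilon_m$. We say that a property is typical if it holds after adding almost any payoff that depends on the last $L$ stages, where $L$ is large enough for the given discount factor. There are two thresholds.

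- Robustness with one radius for all histories is typical when $\varepsilon_m=o((k|A|)^{-m})$.
- Robustness at each history, with a radius that may depend on that history, is typical when $\varepsilon_m=o(k^{-m})$.

In neither statement can $o$ be replaced by $O$. The first follows by counting histories. The second is the main result: although the payoffs depend on past actions too, the actions do not move the threshold, not even by a slowly growing factor.

For partially observed problems with $k$ signals and positive probabilities, the threshold is a Birkhoff coefficient of $1/k$. Below it, typically, the optimal strategy is robust at every history and has finite memory, and the value is piecewise linear in the prior. Above it, there are open sets of problems with two hidden states and no robust optimal strategy.

Finite-memory strategies in partially observed problems are known to be *approximately* optimal in various settings [3, 5]. Sondik [11] obtains a piecewise linear value when the optimal strategy is finitely transient, and Ordentlich and Weissman [8] determine when the last observation suffices for optimal filtering of a binary hidden Markov chain. We know of no earlier threshold for exact, robust optimality to be typical. Counting itineraries in order to discard parameters is a method from the study of piecewise contractions [4, 7], where the dynamics is deterministic. Our count of merging paths is modeled on the degree of a finite-to-one code [6, Chapter 9], and our open set uses the covering property of blenders [2].

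## 2 The Model and the Main Results

Let $S$ and $A$ be finite sets of states and actions, with $k:=|S|\ge2$ and $|A|\ge2$. All actions are available in all states, and the initial state is fixed. Set $Z:=A\times S$. A *letter* $(a,s)\in Z$ records an action and the state that followed it. A *history* is a finite word in $Z$, and $H$ is the set of histories. Throughout, $C$ denotes a constant whose value may change from line to line.

**Definition 1** *A* decision problem *$\mathcal P=(q,r,\lambda)$ consists of transitions $q:H\times A\to\Delta(S)$, bounded payoffs $r:H\times A\to\mathbb R$, and a discounting function $\lambda:H\to(0,1)$.*

As in [9], $\lambda(h)$ is the weight of the current stage and $1-\lambda(h)$ is the weight of the future. In all problems that we meet, $\lambda$ is bounded away from $0$. The value $v$ is then the unique bounded solution of $v(h)=\max_aQ(h,a)$, where

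$$Q(h,a):=\lambda(h)r(h,a)+(1-\lambda(h))\sum_{s\in S}q(h,a)[s]\,v(h(a,s)).\tag{1}$$

A strategy $\sigma:H\to A$ is *optimal at $h$* if it attains $v(h)$. This happens if and only if it chooses a maximizer of $Q$ at every history that it reaches from $h$ with positive probability [10]. It is *optimal* if it is optimal at every history. Set

$$f(h,a):=Q(h,a)-\max_{a'\ne a}Q(h,a'),\qquad g(h):=\min_a|f(h,a)|.$$

The *gap* $g(h)$ is the difference between the two largest entries of $Q(h,\cdot)$. A word $z_1\cdots z_t$ is *optimal after $h$* if, for each $i$, the action in $z_i$ maximizes $Q(hz_1\cdots z_{i-1},\cdot)$. Its states are arbitrary.

**Definition 2** *The distance between two problems is the largest of the supremum distances between their transitions, payoffs, and discounting functions. A strategy is* robust at $h$ *if, for some $\delta>0$, it is optimal at $h$ in every problem within distance $\delta$. It is* robust *if one $\delta$ serves all $h\in H$.*

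The second notion is that of [9]. In a stationary problem, a strategy is robust if and only if it is robust at every history. The argument of [9] gives the following criterion.

**Theorem 1** *Suppose that $\lambda$ is constant, and set $g^*(h):=\inf\{g(hw): w\text{ is optimal after }h\}$.*

*(a) If $\inf_Hg>0$, the optimal strategy is robust. If $g^*(h)>0$, every optimal strategy is robust at $h$.*

*(b) If $\inf_Hg=0$, no strategy is robust. If $g^*(h)=0$ and all transition probabilities are positive, no strategy is robust at $h$.*

**Proof.** Let $\widehat{\mathcal P}$ be within distance $\delta<\lambda/2$, and set $\Delta:=\sup|Q-\widehat Q|$. Since $|v-\widehat v|\le\Delta$, Eq. (1) gives $\Delta\le C\delta+(1-\lambda)\Delta$. The maximizer is therefore unchanged wherever the gap exceeds $2C\delta/\lambda$. This proves (a).

For (b), suppose that $\sigma$ is optimal at $h$, that transitions are positive, and that $g^*(h)=0$. For every $\delta>0$, the strategy $\sigma$ reaches a history $h'$ with $g(h')<\lambda\delta$. Indeed, either it reaches a tie, or it reaches every $hw$ with $w$ optimal after $h$. Raise by $\delta$ the payoff at $h'$ of the best action other than $\sigma(h')$. Then $\sigma(h')$ is no longer a maximizer, so $\sigma$ is not optimal at $h$. For the first claim of (b), apply the same change at any history with gap below $\lambda\delta$. ∎

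**Definition 3** *Let $(\varepsilon_m)_{m\ge0}$ be positive and nonincreasing. A problem has* memory $(\varepsilon_m)$ *if $\lambda$ is constant and there is $C$ such that*

$$|r(h,a)-r(h',a)|+\|q(h,a)-q(h',a)\|_1\le C\varepsilon_m$$

*whenever $h$ and $h'$ end with the same $m$ letters.*

To speak of almost every problem we use a finite-dimensional family of payoff changes.

**Definition 4** *Fix $L\ge0$. The* window *$[h]$ consists of the last $L$ letters of $h$, or of all of $h$ if it is shorter. A* bonus *is a real vector $b$ indexed by pairs of a window and an action. The problem $\mathcal P_b$ is obtained from $\mathcal P$ by adding $b([h],a)$ to $r(h,a)$.*

We write $Q_b,f_b,g_b$ for the quantities of $\mathcal P_b$, and use the supremum norm and Lebesgue measure on bonuses. We will require that

$$(1-\lambda)^{1+\max\{L,1\}}<\lambda^2.\tag{2}$$

This holds for all large $L$. When $\lambda>1/2$ it holds for $L=0$, and a bonus is then a constant added to the payoff of each action.

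The next example shows that memory can destroy robustness for an open set of bonuses.

**Example 1** *Let transitions be uniform, and let $\lambda$ and $L$ be arbitrary. Assign to each letter $z$ a digit $\iota(z)\in\{0,\dots,N-1\}$ in one of two ways:*

- *(i) $N=k|A|$, and $\iota$ is a bijection;*
- *(ii) $N=k$, $S=\{0,\dots,k-1\}$, and $\iota(a,s)=s$.*

*The* index *of $h=z_{-t}\cdots z_{-1}$ is $y(h):=\sum_{i=1}^t\iota(z_{-i})N^{-i}$. Fix an irrational $\theta\in(0,1)$ and two actions $\alpha,\alpha'$. Set*

$$r(h,\alpha)=-(y(h)-\theta)^+,\qquad r(h,\alpha')=-(\theta-y(h))^+,$$

*and let all other actions pay $-1$.*

This problem has memory $(N^{-m})$. We claim that for all small $b$, no strategy is robust in $\mathcal P_b$ in case (i), and no strategy is robust at the empty history in case (ii).

Without a bonus, $v=0$ and $Q=\lambda r$. With a bonus, $Q_b(h,a)$ depends only on $[h]$, $y(h)$ and $a$. Value iteration shows that it extends continuously to all $y\in[0,1]$, and that it differs from $\lambda r$ by at most $\|b\|$.

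Let $T(y)$ be the fractional part of $Ny$. Since $\theta$ is irrational, there is a short closed interval $J$ around $\theta$ on which the first $L$ digits are constant and $T,\dots,T^L$ stay away from $\theta$. Let $\zeta=z_{-L}\cdots z_{-1}$ be the window in which $\iota(z_{-i})$ is the $i$-th digit of $\theta$. In case (ii), let the action in $z_{-i}$ be $\alpha$ if $T^i(\theta)<\theta$, and $\alpha'$ otherwise.

For small $b$, at the window $\zeta$, the best action is $\alpha$ at the left end of $J$ and $\alpha'$ at the right end. The gap therefore vanishes at some $y^*\in J$. Let $h_t$ be a history of length $t$ whose digits, read backwards, are the first $t$ digits of $y^*$. In case (ii), let its actions be optimal in $\mathcal P_b$.

Then $y(h_t)\to y^*$, and $[h_t]=\zeta$ for large $t$. In case (ii) the latter holds because the last $L$ actions are taken at indices close to $T^i(y^*)$, where a small bonus does not change the best action. Hence $g_b(h_t)\to0$, and the claim follows from Theorem 1.

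Our main result says that any faster decay restores robustness.

**Theorem 2** *Let $\mathcal P$ have memory $(\varepsilon_m)$, and let $L$ satisfy (2). For almost every bonus $b$, the problem $\mathcal P_b$ has a unique optimal strategy $\sigma_b$, and the following hold.*

*(a) If $\varepsilon_m=o((k|A|)^{-m})$, then $\sigma_b$ is robust.*

*(b) If $\varepsilon_m=o(k^{-m})$, then $\sigma_b$ is robust at every history. Moreover, there is $t$ such that once $\sigma_b$ has been followed for $t$ stages, its action is a fixed function of the last $t$ letters.*

*For every $\lambda$ and $L$, both (a) and (b) are false if $o$ is replaced by $O$.*

The proof uses two estimates on how $Q_b$ depends on the history and on the bonus.

**Theorem 3** *Let $\mathcal P$ have memory $(\varepsilon_m)$, let $L$ satisfy (2), and let $B$ be a bounded set of bonuses.*

*(a) There is $K$ such that for all $b,b'\in B$, all words $h,w$, and all $a$,*

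$$|Q_{b'}(hw,a)-Q_b(w,a)|\le K\varepsilon_{|w|}+\|b-b'\|.\tag{3}$$

*(b) There is $\kappa>0$ such that raising the coordinate $b([h],a)$ by $\delta$ raises $f_b(h,a)$ by at least $\kappa\delta$. Consequently, in any cube of side $\ell$, the fraction of bonuses with $g_b(h)\le\delta$ is at most $2|A|\delta/(\kappa\ell)$.*

**Proof.** The stage weights sum to $1$, so $Q_b$ is $1$-Lipschitz in $b$. Let $e_m$ be the supremum of $|Q_b(h,a)-Q_b(h',a)|$ over $b\in B$, $a\in A$, and histories that share their last $m$ letters. The bonuses at two such histories agree once $m\ge L$. Hence (1) gives

$$e_m\le C\varepsilon_m+(1-\lambda)e_{m+1}\le C\varepsilon_m+(1-\lambda)e_m,$$

which proves (a).

For (b), the change raises $Q_b(h,a)$ by at least $\lambda\delta$. Consider a play that starts at $h$, at stage $0$, with an action $a_0\ne a$. Let $1\le j_1<j_2<\cdots$ be the stages at which the window is $[h]$ and the action is $a$. If $|h|<L$ there are no such stages.

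Otherwise $j_2>\max\{L,1\}$, whenever $j_2$ exists. To see this, note that equality of the windows gives $a_{-i}=a_{j_1-i}=a_{j_2-i}$ for $1\le i\le L$. If $j_2\le L$, taking $i=j_2$ and then $i=j_2-j_1$ yields $a_0=a_{j_1-j_2}=a_{j_1}=a$, a contradiction.

The stages $j_1,j_2,\dots$ thus have total weight at most $\lambda(1-\lambda)+(1-\lambda)^{1+\max\{L,1\}}$, and $Q_b(h,a_0)$ rises by at most $\delta$ times this number. So $\kappa:=\lambda^2-(1-\lambda)^{1+\max\{L,1\}}$ works. The last claim follows from $g_b=\min_a|f_b|$ and Fubini's theorem. ∎

**Proof of Theorem 2.** The last assertion is Example 1. By Theorem 3(b), for almost every $b$ all gaps are positive, and then the optimal strategy is unique. It suffices to consider bonuses in a unit cube $B_0$. Let $B$ be the concentric cube of side $3$, and take $K$ from Theorem 3.

For (a), the set of $b\in B_0$ such that $g_b(w)\le3K\varepsilon_t$ for some $w\in Z^t$ has measure at most $C|Z|^t\varepsilon_t$, which tends to $0$. So for almost every $b$ there is $t$ with $g_b(w)>3K\varepsilon_t$ for all $w\in Z^t$. By (3), every history of length at least $t$ then has gap above $K\varepsilon_t$. There are finitely many shorter histories, so Theorem 1 applies.

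We turn to (b). For $I\subseteq B$, let $W_t(I)$ be the set of words of length $t$ that are optimal after some history in some problem $\mathcal P_b$ with $b\in I$. Subwords of such words are again such words. Each of them can be extended to the right with any prescribed states, so $|W_t(I)|\ge k^t$ when $I$ is nonempty.

Call $b$ *settled* if, for some $t$, we have $g_b(w)>3K\varepsilon_t$ for all $w\in W_t(\{b\})$. In that case, by (3), after any $t$ optimal stages the gap exceeds $K\varepsilon_t$ and the maximizer is determined by the last $t$ letters. By Theorem 1, it remains to show that almost every $b$ is settled.

Below, $m$ always denotes a large power of $2$. In particular, $K\varepsilon_t\le k^{-t}$ for $t\ge m$.

*Step 1: Typically there are only $O(k^m)$ optimal words of length $m$.*

Divide $B_0$ into cubes of side $k^{-m}$. Let $I_m(b)$ be the cube that contains $b$, enlarged by a factor of $3$ about its center. It contains all points within $k^{-m}$ of $b$, it lies within $2k^{-m}$ of $b$, and $I_{2m}(b)\subseteq I_m(b)$.

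Call $z_1\cdots z_{2m}\in W_{2m}(I_m(b))$ *critical* if $g_b(z_1\cdots z_i)\le6k^{-m}$ for some $i$ with $m\le i<2m$. If the word is not critical, then by (3) the action in each such $z_{i+1}$ is the unique maximizer of $Q_b(z_1\cdots z_i,\cdot)$. Thus:

$$\text{a noncritical word is determined by its first $m$ letters and its last $m$ states.}\tag{4}$$

Let $c_m(b)k^{2m}$ be the number of critical words, and set $n_m(b):=|W_m(I_{m/2}(b))|/k^m\ge1$. By (4), and by splitting words into halves,

$$n_{2m}\le n_m+c_m\qquad\text{and}\qquad n_{2m}\le n_m^2.$$

On each cube of the grid of side $k^{-m/2}$, the set $W_{2m}(I_{m/2}(b))$ is constant. It has at most $n_m^2k^{2m}$ elements and contains all the critical words. By Theorem 3(b), each of its elements is critical for at most a fraction $Cmk^{-m/2}$ of that cube. The average of $c_m/n_m^2$ over $B_0$ is therefore at most $Cmk^{-m/2}$. By Markov's inequality and the Borel–Cantelli lemma, for almost every $b$ and all large $m$,

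$$c_m\le k^{-m/4}n_m^2,\qquad\text{and hence}\qquad n_{2m}\le n_m+k^{-m/4}n_m^2.\tag{5}$$

The sequence $\frac1m\log_kn_m$ is nonincreasing, with a limit $\chi\ge0$. By (5), $2\chi\le\max\{\chi,2\chi-\frac14\}$, so $\chi=0$. Hence $n_{2m}\le n_m(1+k^{-m/8})$ for large $m$, and $n_m$ is bounded. It follows that almost every $b\in B_0$ belongs to one of the Borel sets

$$G_n:=\{b:\ n_m(b)\le n\text{ and }c_m(b)\le n^2k^{-m/4}\text{ for all powers of two }m\ge n\}.$$

We fix $n$. From now on, how large $m$ must be depends on $n$ but not on $b\in G_n$.

*Step 2: Most optimal words can be continued backwards in only one way.*

Let $b\in G_n$, $I:=I_m(b)$, and $\gamma:=n^2k^{-m/4}$. Cut words into *blocks* of length $m$. A word in $W_{pm}(I)$ is *plain* if no two consecutive blocks form a critical word. By (4), a plain word is determined by its first block and the states of its other blocks.

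Set $\nu_p:=|W_{pm}(I)|/k^{pm}$, so that $\nu_0=1$ and $\nu_1\le n$. Distinguishing whether the last two blocks form a critical word gives $\nu_{p+1}\le\nu_p+\gamma\nu_{p-1}$. Hence

$$\nu_p\le n(1+\gamma)^p\le2n\qquad(p\le m).\tag{6}$$

Consequently, at most $m(2n)^2\gamma\,k^{m^2}$ words in $W_{m^2}(I)$ are not plain.

A *lift* of a sequence of $pm$ states is a word in $W_{pm}(I)$ that has these states. The sequence *merges* if two of its lifts agree in the last block and differ in the block before it. For $p\ge2$, let $\pi_p$ be the fraction of sequences of $p$ blocks that merge. If $p\ge3$, deleting the first block of a merging sequence leaves a merging sequence. So $\pi_p$ is nonincreasing.

Draw a sequence of $m$ blocks of states uniformly. Let $D_p$ be the number of distinct last blocks among the lifts of its first $p$ blocks. Then $\mathbf E[D_1]\le n$. With probability at least $1-m\gamma$, no two consecutive blocks of the sequence have a critical lift.

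On this event, every lift of the first $p$ blocks extends by one block, and by (4) the new block is a function of the preceding one. So $D_{p+1}\le D_p$, with strict inequality if the first $p+1$ blocks merge. There are thus at most $D_1$ such merges. Taking expectations, $\sum_{p=2}^m\pi_p\le n+m^2\gamma\le2n$, and by monotonicity

$$\pi_p\le\frac{2n}{p-1}\qquad(2\le p\le m).\tag{7}$$

Call $w\in W_{m^2}(I)$ *rigid* if it is plain, and every word in $W_{m^2}(I)$ with the same states and the same last block agrees with $w$ in the last three blocks.

If $w$ is plain but not rigid, then the states of its blocks $2,\dots,m$ merge, or those of its blocks $2,\dots,m-1$ do. By (7), this confines the states of blocks $2,\dots,m$ to a fraction at most $4n/(m-3)$ of all possibilities. There are at most $nk^m$ choices for the first block. Adding the words that are not plain, we obtain

$$\#\{w\in W_{m^2}(I):w\text{ is not rigid}\}\le\frac{6n^2}{m}\,k^{m^2}.\tag{8}$$

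*Step 3: An unsettled bonus is located by an infinite past.*

Suppose that $b$ is not settled. For each $t$, some word in $W_t(\{b\})$ has gap at most $3K\varepsilon_t$. By (3) and König's lemma, there are an action $a$ and a left-infinite word $x$ whose suffixes $x_t$ of length $t$ satisfy

$$x_t\in W_t(\{b\})\qquad\text{and}\qquad|f_b(x_t,a)|\le5K\varepsilon_t\qquad(t\ge1).\tag{9}$$

Fix $a$ and a window $\zeta$ of length $L$. Consider the set of $b\in G_n$ for which (9) holds with some $x$ that ends in $\zeta$. By König's lemma, membership is a countable list of Borel conditions on finite words, so this set is Borel. By Fubini's theorem, it suffices to show that its intersection $E$ with any line in the direction of the coordinate $(\zeta,a)$ has length zero.

For each $b\in E$ choose such a word $x(b)$. We use outer measure, so the choice need not be measurable. If $x_t(b)=x_t(b')$ and $t\ge L$, then Theorem 3(b) and (9) give $\|b-b'\|\le10K\varepsilon_t/\kappa$. Hence, for $E'\subseteq E$,

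$$\operatorname{length}(E')\le C\varepsilon_t\cdot\#\{x_t(b):b\in E'\}.\tag{10}$$

For each word $u$ of the form $x_m(b)$, choose one $b_u\in E$ with $x_m(b_u)=u$, and set $I(u):=I_m(b_u)$. The terms plain and rigid for $I(u)$ will refer to $b_u$. Since $10K\varepsilon_m/\kappa\le k^{-m}$, every $b\in E$ with $x_m(b)=u$ lies in $I(u)$. So all subwords of $x(b)$ of any length $t$ lie in $W_t(I(u))$.

*Step 4: Counting the pasts.*

We begin with a crude bound. Set $U_m:=\#\{x_m(b):b\in E\}/k^m$. By (6), $U_{m'}\le2nU_m$ for powers of two with $m<m'\le m^2$. Starting from $2^j$ and repeatedly replacing $j$ by $\lceil j/2\rceil$ gives $U_{2^j}\le C(2n)^{\log_2j}$. In particular, $U_m\le C\sqrt m$.

Write $x_{m^2+m}(b)=wu$ with $|u|=m$, and call $b$ *regular at $m$* if $w$ is rigid for $I(u)$. By (8) and (10), the bonuses in $E$ that are not regular at $m$ have length at most

$$C\varepsilon_{m^2+m}\cdot U_mk^m\cdot\frac{6n^2}{m}k^{m^2}\le\frac C{\sqrt m}.$$

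This is summable over powers of $2$. So it suffices to prove, for each large $m_1$, that the set $E'$ of bonuses that are regular at all $m\ge m_1$ has length zero.

Let $b\in E'$ and $m\ge m_1$. The suffix $x_{2m}(b)$ determines $u$, hence $I(u)$, and it also determines the last block of $w$. By rigidity, $x_{2m}(b)$ and the last $m^2+m$ states of $x(b)$ determine $x_{4m}(b)$. By induction, for $m\ge4m_1$ the suffix $u=x_m(b)$ is determined by $x_{2m_1}(b)$ and the last $m^2$ states.

Since $w$ is plain, the whole word $wu$ is then determined by these data and the first block of $w$. That block lies in $W_m(I(u))$, which has at most $nk^m$ elements. Therefore

$$\#\{x_{m^2+m}(b):b\in E'\}\le|Z|^{2m_1}\,n\,k^{m^2+m}.$$

By (10), the length of $E'$ is at most $Ck^{m^2+m}\varepsilon_{m^2+m}$, where $C$ does not depend on $m$. This tends to $0$. ∎

We now show that the same threshold governs problems with a hidden state.

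**Definition 5** *A* partially observed problem *consists of a finite set $\Omega$ of hidden states, a prior on $\Omega$, payoffs $R(\omega,a)$, a constant $\lambda$, and, for each action $a$, stochastic matrices $P_a$ on $\Omega\times\Omega$ and $O_a$ on $\Omega\times S$ with positive entries. After action $a$, the hidden state moves according to $P_a$, and a signal in $S$ is drawn from the row of $O_a$ of the new hidden state.*

Taking the signals as states, and conditioning on the history, turns this into a decision problem with positive transitions. The *Birkhoff coefficient* of the problem is $\tanh(\Gamma/4)$, where

$$\Gamma:=\max_{a,i,j,i',j'}\log\frac{P_a(i,j)P_a(i',j')}{P_a(i,j')P_a(i',j)}.$$

Birkhoff's theorem [1] states that, in Hilbert's projective metric, each $P_a$ maps the simplex into a set of diameter at most $\Gamma$, and contracts distances by the factor $\tanh(\Gamma/4)$.

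**Theorem 4** *Let the number of signals be $k\ge2$.*

*(a) Suppose that the Birkhoff coefficient is below $1/k$ and that $L$ satisfies (2). For almost every bonus, the conclusion of Theorem 2(b) holds, and the value is the maximum of finitely many linear functions of the prior. If $\lambda>1/2$, the same holds with no bonus for almost every $R$.*

*(b) Let $\tau\in(1/k,1)$, and let $|A|\ge2$, $\lambda$ and $L$ be arbitrary. There is a nonempty open set of data (prior, $P,O,R,b$), with $|\Omega|=2$ and Birkhoff coefficient below $\tau$, for which no strategy is robust at the empty history.*

**Proof.** For (a), choose a positive $\tau<1/k$ that bounds the coefficient. Conditioning on a signal preserves Hilbert's metric. Two beliefs that are updated by the same $m\ge1$ letters therefore end within Hilbert distance $\Gamma\tau^{m-1}$, and hence within $\ell_1$-distance $C\tau^m$. So the problem has memory $(\tau^m)$, and Theorem 2(b) applies.

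This estimate is uniform in the prior. Thus (3) holds, with one $K$, even if the history $hw$ starts from another prior. Enlarge $W_t(I)$ by allowing any prior. The proof of Theorem 2(b) is unchanged, because it uses the preceding history only through (3). The sets involved remain Borel, since the set of priors is compact.

For a settled $b$, every prior then has an optimal strategy that, after $t$ stages, follows one fixed function of the last $t$ letters. There are finitely many such strategies, and the payoff of each is linear in the prior. Finally, for $\lambda>1/2$ take $L=0$. A bonus is then a translation of $R$, and Fubini's theorem gives the last claim.

For (b), choose $\tau_0\in(1/k,\tau)$ and $\rho\in(1,k\tau_0)$. Cut $[-\rho,\rho]$ into $k$ equal closed intervals $J_s$ with midpoints $d_s$. Let $\Omega=\{-1,1\}$, with the uniform prior. Let every $P_a$ keep the hidden state with probability $(1+\tau_0)/2$, so that the coefficient is $\tau_0$. Set $O_a(\omega,s):=(1+\eta\omega d_s)/k$ for a small $\eta>0$.

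Write the conditional mean of $\omega$ as $\eta y$. The letter $(a,s)$ updates $y$ by the increasing map

$$\varphi_{a,s}(y)=\frac{\tau_0y+d_s}{1+\eta^2\tau_0d_sy}.$$

Fix $M>\rho/(1-\tau_0)$ and $\mu\in(\tau_0,1)$. As $\eta\to0$, these maps converge in $C^1[-M,M]$ to $\tau_0y+d_s$. Since $\tau_0>\rho/k$, we can fix $\eta<1/M$ so that the following hold, for these data and for all nearby data:

- each $\varphi_{a,s}$ is increasing and $\mu$-Lipschitz on $[-M,M]$, and maps this interval into itself;
- $\varphi_{a,s}((-1,1))\supseteq J_s$.

Fix two actions $\alpha,\alpha'$. By the second property, each $y_0\in[-\rho,\rho]$ has a *backward orbit*: points $y_i\in(-1,1)$ and signals $s_i$ with $\varphi_{\alpha,s_i}(y_i)=y_{i-1}$ for all $i\ge1$.

Fix $\theta\in(1,\rho)$. By continuity, there is an interval $[\theta_1,\theta_2]\subset(1,\rho)$, with $\theta$ in its interior, all of whose points have backward orbits beginning with the same signals $s_1,\dots,s_L$, for all nearby data. Let $\zeta:=(\alpha,s_L)\cdots(\alpha,s_1)$.

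Set $R(\omega,\alpha):=0$ and $R(\omega,\alpha'):=\omega-\eta\theta$. Let the other actions pay $-3$, and take $b=0$. For these data the actions do not affect the beliefs, so $\alpha$ is the unique maximizer for $y<\theta$, and $\alpha'$ is the unique maximizer for $y>\theta$.

The payoff of a strategy is continuous in the belief and in the data, uniformly over strategies. Hence so is $Q_b$, as a function of the window and the belief. For all nearby data, therefore, $\alpha$ is the unique maximizer on $[-M,\theta_1]$ and is not a maximizer at $\theta_2$, at every window. At the window $\zeta$, the gap then vanishes at some $y_0\in(\theta_1,\theta_2)$. We may also assume that the prior lies in $[-M,M]$, that the coefficient is below $\tau$, and that

$$\delta:=\max_{a,s}\ \sup_{[-M,M]}|\varphi_{a,s}-\varphi_{\alpha,s}|<(1-\mu)(\theta_1-1).$$

Take a backward orbit of $y_0$ that begins with $s_1,\dots,s_L$. Let $h_t$ be a history with signals $s_t,\dots,s_1$ and optimal actions. Let $e_i$ be the distance from $y_i$ to the belief held when $i$ of these signals remain. Then $e_t\le2M$, and always $e_{i-1}\le\mu e_i+\delta$.

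After a number of stages that does not depend on $t$, we thus have $e_i\le\theta_1-1$. From then on the belief is at most $\theta_1$ whenever an action is taken, the action is $\alpha$, and $e_{i-1}\le\mu e_i$. It follows that $[h_t]=\zeta$ for large $t$, and that the belief at $h_t$ tends to $y_0$. So $g_b(h_t)\to0$, and Theorem 1(b) applies. ∎

When (2) holds, almost every problem in this open set has a unique optimal strategy, by Theorem 3(b). So the equivalence of uniqueness and robustness fails on a set of positive measure with only two hidden states. The failure is visible within the family of bonuses. Infinitely many of the histories $h_t$ have the same second-best action $a$, and any increase in $b(\zeta,a)$ changes the optimal action at one of them.

Condition (2) cannot be dropped from Theorem 2. For $L=0$ it reads $\lambda>1/2$, and this is sharp. Suppose that $\lambda\le1/2$, and let prescribed actions pay $0$ and all others $-1$. At the first stage, prescribe both $\alpha$ and $\alpha'$. At the second stage, prescribe $\alpha$ if the first action was $\alpha'$ and it led to a designated state, which happens with probability $\lambda/(1-\lambda)$; otherwise prescribe $\alpha'$. Afterwards prescribe the previous action, and let all other transitions be uniform. The data depend only on the last two letters. Yet for every small bonus, both first actions are optimal and yield $\lambda b(\alpha)+(1-\lambda)b(\alpha')$.

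This last example varies only the bonus, so it does not rule out a stronger form of Theorem 4(a). We do not know whether, for $\lambda\le1/2$, almost every partially observed problem with coefficient below $1/k$ has an optimal strategy that is robust at every history when no bonus is added.
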